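# Influence under Time-Varying Homophily in the Random Graph-based Autoregressive Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The random graph-based autoregressive model separates social influence from homophily by differencing out a latent effect that is constant in time. We ask whether influence can still be estimated when this effect changes freely, and how long the series must then be. We consider one dense graphon network on $N$ nodes, observed for $T\le N$ periods. The shocks may depend on one another and on the latent traits, provided that their matrix is well conditioned and that they are independent of the links given the traits. We construct an estimator whose mean error is at most of order $T^{-1}\sum_k\min(N\lambda_k,\sqrt T)$, where the $\lambda_k$ are the absolute eigenvalues of the graphon. It needs neither estimated latent positions nor an eigengap. For $T$ at most a small multiple of $N$, we prove lower bounds that match up to logarithmic factors under finite rank and under summable polynomial eigenvalue decay. In particular, rank $r$ requires about $r^2$ periods however large the network is. Uniform consistency under every summable bound on the eigenvalues is possible if and only if $T$ is of order $N$.

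**Key Words:** *Graphon; Homophily; Minimax rate; Network autoregression; Social influence.*

## 1 Introduction

Linked individuals tend to behave alike over time. They may influence each other, or they may share traits that both bring them together and shape their behaviour. The second explanation need not be static. Social media users who follow the same singer, for example, become active together whenever that singer is in the news. This paper studies what can be learned about influence when such effects are left unmodelled.

Let $Y_t=(Y_{1,t},\dots,Y_{N,t})^\top$ collect the responses at time $t$. The nodes are joined by an undirected network without self-loops, with adjacency matrix

$$A_{ij}=\mathbf 1\{\eta_{ij}\le g(C_i,C_j)\},\qquad i<j. \tag{1}$$

Here $g$ is a graphon, $C_i$ is a latent trait and $\eta_{ij}$ is uniform noise. Let $D$ be the diagonal matrix of the degrees $n_i$, and let $W=D^{-1}A$, with a zero row for an isolated node. Consider

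$$Y_t=\alpha Y_{t-1}+\beta WY_{t-1}+\xi_t,\qquad 1\le t\le T, \tag{2}$$

where $\alpha$ is the *momentum*, $\beta$ is the *influence* and $\xi_t$ is a vector of shocks. We observe $A$ and $Y_0,\dots,Y_T$.

The random graph-based autoregressive model (RGAM) of Wu and Leng (2023) takes $\xi_{i,t}=f(C_i,U_i)+\epsilon_{i,t}$, with covariates $U_i$, an unspecified function $f$ and i.i.d. errors. Their estimator of $(\alpha,\beta)$ removes $f$ by first differencing, and makes no use of the random mechanism (1). Differencing no longer removes the latent effect if

$$\xi_{i,t}=f_t(C_i,U_i)+\epsilon_{i,t}, \tag{3}$$

with a new unknown function in every period.

We ask whether the randomness of the graph can take the place of the time invariance of $f$. We show that it can, in (3) and for considerably more general shocks, and that the spectrum of $g$ determines how many periods are needed.

### 1.1 Literature review

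The network autoregression is due to Zhu et al. (2017). Shalizi and Thomas (2011) showed that latent homophily generically confounds influence. McFowland and Shalizi (2023) and Chang and Paul (2024) adjust for estimated latent positions that enter the response linearly, while Wu and Leng (2023) allow any function of them. In these models the latent effect is constant in time. Zhang, Zhang and Wang (2026) let the network evolve, with i.i.d. errors independent of it. Clark (2026) avoids modelling the confounding and obtains sensitivity bounds in place of a point estimate.

Time-varying unobservables are usually handled by a factor model for the shocks (Shi and Lee, 2017; Kuersteiner and Prucha, 2020; Chen, Fan and Zhu, 2023). In (3) the matrix $(f_t(C_i,U_i))$ may have full rank, so no such structure is available. Dense networks pose a further difficulty, since neighbourhood averages vary little even without confounding (Lee, 2004; Hayes and Levin, 2024; Wang and Jadbabaie, 2025).

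Our approach is related to design-based inference. Borusyak and Hull (2023) recentre an exposure using a specified assignment process, whereas our link probabilities are unknown. Li and Wager (2022) exploit a low-rank graphon in an experiment with randomized treatments. The technically closest work concerns panel regression with a low-rank nuisance matrix of arbitrary strength. Moon and Weidner (2018) and Armstrong, Weidner and Zeleneev (2022) control that matrix through the nuclear norm, and Zhu (2019) gives lower bounds. Our eigenvalue clipping is in the same spirit.

We also use test inversion (Anderson and Rubin, 1949), frequency bands (Engle, 1974) and moment-matching priors (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011).

### 1.2 Contributions

Throughout, the link noise $\eta$ is independent of the traits and shocks. We first give a confidence set for $(\alpha,\beta)$ with a finite-sample coverage bound. It requires a bound on the rank of $g$ and no further condition on the shocks.

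For dense networks and well-conditioned shocks, we then give an estimator of $\beta$ whose mean error is at most of order

$$\varepsilon(\lambda)=\frac1T\sum_{k\ge1}\min(N\lambda_k,\sqrt T), \tag{4}$$

where $\lambda_1\ge\lambda_2\ge\cdots$ are the absolute eigenvalues of $g$. The estimator does not use these eigenvalues. To our knowledge, this is the first consistency result for influence in (1)–(2) that allows latent effects of full rank with arbitrary variation in time.

Finally, we prove minimax lower bounds for $T$ at most a small multiple of $N$. They show that (4) is optimal up to logarithmic factors for the finite-rank and polynomial-decay classes of Corollary 1. The proof converts influence into homophily by a volume-preserving flow, and then hides the resulting full-rank perturbation of the graphon among random low-rank ones.

### 1.3 Notations and organization of the paper

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$, $|\cdot|_F$, $|\cdot|_*$ for the operator, Frobenius and nuclear norms. The singular values of $B$ are $\sigma_1(B)\ge\sigma_2(B)\ge\cdots$, and $\langle B,B'\rangle=\operatorname{tr}(B^\top B')$. Let $\mathbb Y=(Y_1,\dots,Y_T)$, $\Xi=(\xi_1,\dots,\xi_T)$ and $\theta=(\alpha,\beta)$. For a fixed $\kappa\in(0,1)$, put $\Theta=\{(a,b):|a|+|b|\le1-\kappa\}$. Positive constants $c$ and $K$ may change between occurrences and depend only on $\kappa$. A subscript indicates further dependence.

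Section 2 describes the method, Section 3 the assumptions and Section 4 the results. Section 5 concludes, and the Appendix contains the proofs.

## 2 Estimation Method

### 2.1 Compressing the network onto the residuals

For a candidate $\vartheta=(a,b)$, let $\hat\Xi(\vartheta)$ be the $N\times T$ matrix with columns $Y_t-aY_{t-1}-bWY_{t-1}$. At the true parameter this matrix equals $\Xi$, so it is unrelated to the link noise. We look for a candidate with this property.

Fix a bandwidth $0<h\le1/10$ and suppose that $T\ge20/h$. For $s=\pm1$, let the columns of $V_s\in\mathbb R^{T\times m_s}$ be an orthonormal basis for the span of

$$(\cos\omega t)_{t\le T},\quad(\sin\omega t)_{t\le T},\qquad \omega\in2\pi\mathbb Z/T,\quad|e^{\mathrm i\omega}-s|\le h.$$

These are the slowly varying and the nearly alternating sequences. Counting frequencies gives $hT/4\le m_s\le hT/2$. Let $\Pi_s(\vartheta)$ be the orthogonal projection onto the column space of $\hat\Xi(\vartheta)V_s$.

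Split the nodes into the first $\lfloor N/2\rfloor$ and the rest. For an $N\times N$ matrix $B$, let $\tilde B$ keep the entries between the two halves and be zero elsewhere. The split prevents the zero diagonal of $A$ from acting as a full-rank perturbation. With $\phi(x)=\max\{-\sqrt T,\min(x,\sqrt T)\}$ applied to eigenvalues, define

$$\Psi_s(\vartheta)=\operatorname{tr}\phi\big(\Pi_s(\vartheta)\,\tilde A\,\Pi_s(\vartheta)\big). \tag{5}$$

Because of the clipping, each latent dimension changes (5) by at most a multiple of $\sqrt T$, however strongly it affects the shocks. An error in $\beta$ shifts the trace along all $m_s$ directions, and so changes at least one of the two statistics by an amount of order $T$ times that error.

### 2.2 The estimator and the confidence set

We define

$$\hat\theta=(\hat\alpha,\hat\beta)\in\operatorname*{argmin}_{\vartheta\in\Theta\cap T^{-1/2}\mathbb Z^2}\ \big\{|\Psi_1(\vartheta)|+|\Psi_{-1}(\vartheta)|\big\}.$$

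The grid has $O(T)$ points. The two bands determine $\beta/(1-\alpha)$ and $\beta/(1+\alpha)$, which together determine $\beta$. If $g$ is known to have rank at most $r$, we also define, for $x>0$,

$$\mathcal C_x=\Big\{\vartheta\in\Theta:\max_{s=\pm1}|\Psi_s(\vartheta)|\le(2r+x)\sqrt T\Big\}.$$

## 3 Theoretical Assumptions

### 3.1 Assumptions on the network

**Assumption 3.1 (Random links).** For all $u$, $\int_0^1g(u,v)\{1-g(u,v)\}\,dv\ge\kappa$.

The network is therefore dense, and the links of every node retain some randomness given the traits. The graphon may depend on $N$ and $T$, and it need not be smooth.

### 3.2 Assumptions on the shocks

**Assumption 3.2 (Model).** Equations (1) and (2) hold with $\theta\in\Theta$. The $C_i$ are i.i.d. $U(0,1)$. The $\eta_{ij}$, $i<j$, are i.i.d. $U(0,1)$ and independent of $(C_1,\dots,C_N,\Xi)$.

This is the identifying assumption, and RGAM satisfies it. It permits serial dependence, common shocks and dependence of $\xi_{i,t}$ on the traits of all nodes. It excludes shocks that respond to whether a particular link was realized. The initial value $Y_0$ may depend on $A$.

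**Assumption 3.3 (Excitation).** With probability at least $1-1/N$,
$$\sigma_T(\Xi)^2\ge\kappa\,(|Y_0|^2+|\Xi|_F^2)/T>0.$$

This condition says that the shocks are well conditioned, and it implies $T\le N$. A longer series can be truncated.

**Remark 1.** Consider (3) with $N(0,\sigma^2)$ errors independent of the traits and covariates. Suppose that $|f_t|\le K_0\sigma$, $|Y_0|^2\le K_0\sigma^2NT$ and $T\le N/3$. Projecting out the columns of $(f_t(C_i,U_i))$ leaves a Gaussian matrix with at least $2N/3$ rows. Its least singular value exceeds $\sigma\sqrt N/5$ except with exponentially small probability. Hence Assumption 3.3 holds for large $N$, with $\kappa$ depending only on $K_0$, for every choice of the functions $f_t$.

## 4 Asymptotic Results

### 4.1 Validity of the confidence set

**Theorem 1.** *Suppose that Assumption 3.2 holds, $g$ has rank at most $r$, $h\le1/10$ and $T\ge20/h$. Then*
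$$\mathbb P(\theta\in\mathcal C_x)\ge1-4e^{-20x^2}-4e^{-T/8}.$$

Assumptions 3.1 and 3.3 are not needed here, and the shocks need not have any moments.

### 4.2 Rate of convergence

**Theorem 2.** *Suppose that Assumptions 3.1–3.3 hold. There is $h_0>0$, depending only on $\kappa$, such that for $h\le h_0$ and $T\ge20/h$,*
$$E|\hat\beta-\beta|+|\beta|\,E|\hat\alpha-\alpha|\le K_h\,\varepsilon(\lambda).$$
*If $g$ has rank at most $r$, then also $\sup_{(a,b)\in\mathcal C_x}|b-\beta|=O_p\{(r+x)/\sqrt T\}$ for fixed $h$.*

The bound on $\hat\alpha$ must degenerate at $\beta=0$, where momentum cannot be told apart from serially dependent shocks.

For a stochastic block model with a fixed number of blocks, the error in $\hat\beta$ is $O(T^{-1/2})$, even if the blocks are too weak to be recovered.

The piecewise Lipschitz graphons of Wu and Leng (2023) are within $O(1/k)$ in $L^2$ of a step function of rank $k$. Thus $k\lambda_{2k}^2=O(k^{-2})$, or $\lambda_k=O(k^{-3/2})$. The error is then $O(N^{2/3}T^{-5/6})$, which vanishes when $T/N^{4/5}\to\infty$.

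### 4.3 Optimality

Let $\ell=(\ell_k)$ be a nonincreasing, nonnegative sequence with $\ell_1\ge1/2$. Define
$$\mathcal R(\ell)=\inf_{\check\beta}\,\sup E|\check\beta-\beta|,$$
where the infimum is over all estimators and the supremum is over all models satisfying Assumptions 3.1–3.3 with $\lambda_k\le\ell_k$ for every $k$. Theorem 2 gives $\mathcal R(\ell)\le K\varepsilon(\ell)$.

**Theorem 3.** *Let $\kappa\le1/200$. There is an absolute constant $c_0>0$ such that the following hold for $T\le c_0N$.*

*(i) For every integer $2\le r\le T$,*
$$\mathcal R(\ell)\ge c_0\min\left\{1,\ \frac{\min(rN\ell_r,\ r\sqrt T,\ N)}{T\log^3r}\right\}.$$

*(ii) If $\ell_{T+1}\ge1/N$, then $\mathcal R(\ell)\ge c_0$.*

*If moreover $T^{3/2}\le c_0N$, both bounds hold within the submodel (3), with square-integrable $f_t$, no covariates and independent standard normal errors.*

**Corollary 1.** *Let $\kappa\le1/200$.*

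*(a) Finite rank. Let $\ell_k=\mathbf 1\{k\le r\}$, $r\ge2$ and $T\le c_0N$. If $r\le\sqrt T$, then*
$$\frac{c\,r}{\sqrt T\log^3r}\le\mathcal R(\ell)\le\frac{Kr}{\sqrt T}.$$
*If $r\ge\sqrt T\log^3T$ and $N\ge T\log^3T$, then $\mathcal R(\ell)\ge c$.*

*(b) Polynomial decay. Let $\ell_k=k^{-\gamma}$ with $\gamma>1$, and let $N\to\infty$ with $T\asymp N^\tau$, $0<\tau<1$. If $\tau<2/(\gamma+1)$, then $\mathcal R(\ell)$ is bounded away from zero. If $\tau>2/(\gamma+1)$, it is of order $N^{1/\gamma}T^{-(\gamma+1)/(2\gamma)}$ up to a factor $\log^3N$.*

*(c) Summable spectrum. Let $N\to\infty$ with $T=T_N\le N$. Then $\mathcal R(\ell)\to0$ for every summable $\ell$ if and only if $\liminf T_N/N>0$.*

Part (c) applies to every positive semidefinite graphon, the usual description of assortative linking. Indeed, each compression of such a graphon to step functions has trace at most one, so $\sum_k\lambda_k\le1$. Under Assumptions 3.1–3.3 and $T\asymp N$, the estimator is thus consistent for each fixed graphon of this kind, with no condition on smoothness or latent dimension.

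## 5 Conclusion

In a dense graphon network with well-conditioned shocks, the conditional randomness of the links can replace the assumption that homophily is constant in time. The price is a longer series, whose required length depends on the spectrum of the graphon.

Several questions remain. The bounds differ by logarithmic factors. The lower bounds concern classes defined by eigenvalues, so we have not shown that $N^{4/5}$ periods are necessary for the smaller class of Lipschitz graphons. We have not determined optimal rates for sparse networks or for $T>N$. Finally, $h_0$ is not explicit, and we have not studied the method numerically.

## A Appendix

### A.1 Notations

**Upper bounds.** Let $P$ have zero diagonal and off-diagonal entries $g(C_i,C_j)$. Put $Z=A-P$ and
$$d(\vartheta)=|\beta-b|+|\beta a-b\alpha|,\qquad \nu(B)=\sum_k\min\{\sigma_k(B),\sqrt T\}.$$
Rotfel'd's inequality states that $B\mapsto\sum_kf(\sigma_k(B))$ is subadditive for nonnegative concave $f$ with $f(0)=0$ (Bhatia, 1997, Theorem IV.2.14). Thus $\nu$ is subadditive. Also,
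$$\nu(B)\le\min\{\sqrt T\operatorname{rank}B,\ |B|_*\},\qquad \nu(B_1BB_2)\le\max(1,\|B_1\|\|B_2\|)\,\nu(B).$$

Condition on the traits and shocks. For a fixed symmetric $B$ and a fixed projection $\Pi$ of rank at most $m$,
$$\mathbb P(|\langle B,Z\rangle|>y)\le2e^{-y^2/|B|_F^2},\qquad \mathbb P(\|\Pi Z\Pi\|>y)\le2\cdot9^me^{-y^2/4}. \tag{A.1}$$
The first bound is Hoeffding's inequality. The second follows by taking $B=vv^\top$ over a $1/4$-net (Vershynin, 2018, Section 4.4). Both also hold for $\tilde Z$.

**Lower bounds.** Here all constants are absolute, and distances between laws are in total variation. Let $L$ be the $T\times T$ matrix with $L_{t-1,t}=1$ and all other entries zero, and let $M=L+L^\top$. When $\alpha=0$ and $Y_0=0$, model (2) reads $\mathbb Y=\beta W\mathbb YL+\Xi$.

Let $G=(G_1,G_2,G_3)$ consist of three independent $N\times T$ standard Gaussian matrices, and denote its rows by $x_i^\top$. Define the $3T\times T$ matrices $\iota_k$ by $G\iota_k=G_k$, and put $\iota=\iota_1+\iota_2+\iota_3$. Where needed, a $T\times T$ matrix $R$ is identified with $\iota_1R\iota_1^\top$.

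Fix a smooth odd function $\operatorname{cut}$ that is the identity on $[-1/2,1/2]$ and satisfies $|\operatorname{cut}|\le3/4$ and $|\operatorname{cut}'|\le1$. For symmetric $B$, let $\mu(B)$ have zero diagonal and off-diagonal entries $\operatorname{cut}(x_i^\top Bx_j/N)$.

Let $\mathbb M_B$ be the law of $(S,G)$, where $S$ is symmetric with zero diagonal and, given $G$, its upper entries are independent signs with means $\mu_{ij}(B)$. Put $A_{ij}=(1+S_{ij})/2$ for $i\ne j$. Let $\mathbb N_R$ be the law of $(A,G\iota)$ under $\mathbb M_R$. It describes homophily without influence.

A symmetric $T\times T$ matrix $R$ is *admissible* if $\|R\|\le\sqrt T$ and $|R|_*\le N/8$. In that case $|R|_F^2\le N\sqrt T/8$. Finally, $\Gamma$ denotes an independent $T\times T$ standard Gaussian matrix.

### A.2 Proofs

**Proof of Theorem 1.** The projection $\Pi=\Pi_s(\theta)$ is a function of $\Xi$ and has rank at most $T/20$. By (A.1), outside an event of probability $2e^{-20x^2}+2e^{-T/8}$, we have $\|\Pi\tilde Z\Pi\|\le\sqrt T$ and $|\langle\Pi,\tilde Z\rangle|\le x\sqrt T$. Then $|\operatorname{tr}\phi(\Pi\tilde Z\Pi)|\le x\sqrt T$.

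The off-diagonal block of $\tilde P$ has rank at most $r$. So $\Pi\tilde P\Pi$ is a difference of two positive semidefinite matrices of rank at most $r$. By Lemma A.1(a), adding it changes $\operatorname{tr}\phi$ by at most $2r\sqrt T$. A union bound over $s$ finishes the proof. $\square$

**Proof of Theorem 2.** Since $\lambda_1\ge\iint g\ge\kappa$, we have $\varepsilon(\lambda)\ge\kappa/\sqrt T$. The exceptional event of Proposition A.1 therefore contributes at most $K_h\varepsilon(\lambda)$ to the risk.

Rounding $\theta$ toward zero gives a grid point with $d\le K/\sqrt T$. Comparing $\hat\theta$ with that point in Proposition A.1 yields
$$chT\,d(\hat\theta)\le2\mathcal E+K\sqrt T.$$
Take expectations and use $|b-\beta|+|\beta||a-\alpha|\le2d(\vartheta)$.

For $\vartheta\in\mathcal C_x$, the same proposition gives $chT\,d(\vartheta)\le\mathcal E+2(2r+x)\sqrt T$. The second claim follows because $\varepsilon(\lambda)\le r/\sqrt T$. $\square$

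**Proof of Theorem 3.** It suffices to find two mixtures of models in the class, with influences $0$ and $\beta$, whose data laws are within distance $1/2$. Le Cam's inequality then gives $\mathcal R(\ell)\ge\beta/8$. Taking $c_0$ small makes both $\sqrt{T/N}$ and $N^{-1/4}$ small.

For (ii), let $\beta$ be a small constant. Apply Proposition A.2(a) with influence $\beta$ and $R=0$, and again with influence $0$ and $R=3\beta M$. Both data laws are within $K\sqrt{T/N}$ of $\mathbb N_{3\beta M}$. Both graphons have $\lambda_2\le1/N$ and $\lambda_{T+2}=0$, so they are in the class.

For (i), first let $r$ be bounded by an absolute constant. Take $R=0$ and the influences $0$ and $\beta=c/\sqrt T$. The laws of $\Gamma/16$ and $3\beta M+\Gamma/16$ are within $K\beta\sqrt T$. Lemma A.3 and Proposition A.2(a) transfer this bound to the data, which proves the claim.

For larger $r$, set
$$q=\lceil\log_2r\rceil+7,\qquad p=\Big\lfloor\frac{r-1}{10q}\Big\rfloor\ge\frac r{20q},\qquad \rho=c_1\min\Big\{N\ell_r,\frac{\sqrt T}q,\frac Nr,\frac{Tq^2}r\Big\},$$
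with $c_1$ small. Take $R$, $R'$ and $\beta=\rho p/(24qT)$ from Proposition A.3. Then $\beta\le\min(c_1,\rho)$, and $\beta$ is at least a constant multiple of the asserted bound.

Condition each of $R,R'$ on having norm at most $K\rho$. This changes each law by at most $0.01$ and makes both matrices admissible. Apply Proposition A.2(a) to $(\beta,R)$ and to $(0,R')$. The resulting graphons have rank at most $1+10pq\le r$ and satisfy $\lambda_2\le K\rho/N\le\ell_r$, so the models are in the class.

Moreover $|R+3\beta M|_F^2\le N\sqrt T$. By Propositions A.2 and A.3 and Lemma A.3, the two mixtures are within
$$p2^{-q}+0.02+KN^{-1/4}+K\sqrt{T/N}\le1/2.$$

For the submodel (3), use Proposition A.2(b) in each case. Adding the same independent noise to two laws cannot increase their distance. Conditioning on $|z|^2\le100T$ changes each mixture by at most $0.01$. $\square$

**Proof of Corollary 1.** Part (a) follows by substitution in Theorems 2 and 3, using Theorem 3(ii) when $r>T$.

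For (b), let $r_*=\lfloor(N/\sqrt T)^{1/\gamma}\rfloor$, so that $\varepsilon(\ell)\asymp r_*/\sqrt T$. Above the threshold, apply Theorem 3(i) with $r=r_*$. Below it, use $r=\lceil\sqrt T\log^3T\rceil$, which is eventually at most $\min(r_*,T)$.

For (c), suppose that $T\ge cN$. Then $\varepsilon(\ell)\le\sum_k\min(\ell_k/c,T^{-1/2})\to0$ by dominated convergence. If instead $\liminf T_N/N=0$, choose a subsequence with $(T_j+1)/N_j\le2^{-j}$ and put
$$\ell_k=\mathbf 1\{k=1\}+\sum_jN_j^{-1}\mathbf 1\{k\le T_j+1\}.$$
This sequence is summable, and Theorem 3(ii) applies along the subsequence. $\square$

### A.3 Auxiliary Propositions and Lemmas

**Lemma A.1.** *(a) If $B$ is symmetric and $R$ is positive semidefinite of rank one, then*
$$0\le\operatorname{tr}\phi(B+R)-\operatorname{tr}\phi(B)\le\min(\|R\|,2\sqrt T).$$
*For any symmetric $R$, the absolute value of this difference is at most $2\nu(R)$.*

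*(b) Let $\Pi',\Pi''$ project onto the column spaces of $X',X''\in\mathbb R^{N\times m}$, where $\sigma_m(X'')\ge c\sqrt N$. If $B$ is symmetric and $\|B\|\le K\sqrt N$, then*
$$|\operatorname{tr}\phi(\Pi'B\Pi')-\operatorname{tr}\phi(\Pi''B\Pi'')|\le K\nu(X'-X'').$$

*Proof.* (a) The eigenvalues interlace, and their total increase is $\|R\|$. The function $\phi$ is nondecreasing and 1-Lipschitz, with total variation $2\sqrt T$. This proves the first claim. The second follows from the spectral decomposition of $R$.

(b) By (a), the difference is at most $K\nu\{\sqrt N(\Pi''-\Pi')\}$. Write
$$\Pi''-\Pi'=(I-\Pi')\Pi''-\Pi'(I-\Pi'').$$
The nonzero singular values of the second term are sines of principal angles. Since $\operatorname{rank}\Pi'\le\operatorname{rank}\Pi''$, they all occur among those of the first term. The first term equals $(I-\Pi')(X''-X')(X'')^+$, where the pseudoinverse has norm at most $K/\sqrt N$. $\square$

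**Lemma A.2.** *Let $Z,Z'$ be symmetric $N\times N$ matrices with zero diagonal. Suppose that the pairs $(Z_{ij},Z'_{ij})$, $i<j$, are independent, centred and bounded by a constant. For a fixed matrix $B$ and a fixed diagonal matrix $D_0$,*
$$\operatorname{Var}\operatorname{tr}(ZD_0Z'B)\le KN\|D_0\|^2|B|_F^2.$$

*Proof.* Expand the trace as $\sum_{i,j,k}Z_{ij}(D_0)_{jj}Z'_{jk}B_{ki}$. Terms with $i\ne k$ are centred, and two of them are uncorrelated unless they use the same two edges. Terms with $i=k$ form a sum of independent variables indexed by edges. Each part has variance at most $K\|D_0\|^2\sum_{i,j,k}B_{ki}^2$. $\square$

**Proposition A.1.** *Under the conditions of Theorem 2, there is a random variable $\mathcal E\ge0$ with $E\mathcal E\le KT\varepsilon(\lambda)$ such that, with probability at least $1-K_h/\sqrt T$, simultaneously for all $\vartheta\in\Theta$,*
$$chT\,d(\vartheta)-\mathcal E\le|\Psi_1(\vartheta)|+|\Psi_{-1}(\vartheta)|\le KhT\,d(\vartheta)+\mathcal E.$$

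*Proof.* We may assume that $\sum_k\lambda_k<\infty$ and that $T$ exceeds any constant depending on $h$ and $\kappa$. In particular, $N\ge h^{-2}$. Fix $s$, and abbreviate $V=V_s$, $m=m_s$, $\Pi=\Pi_s(\theta)$ and $d=d(\vartheta)$.

**Step I: a good event.** Let $\bar n_i=\sum_jP_{ij}$. By Hoeffding's inequality and (A.1), with probability at least $1-K_h/\sqrt T$, the inequality of Assumption 3.3 holds together with
$$\min_i\sum_j\tilde P_{ij}(1-P_{ij})\ge\frac{\kappa N}4,\qquad \max_i|n_i-\bar n_i|\le N^{3/4},$$
$$\|Z\|,\ \|\tilde Z\|\le4\sqrt N,\qquad\|\Pi\tilde Z\Pi\|\le4\sqrt m.$$

Put $F=D^{-1}Z$ and $\mathcal I_s=\operatorname{tr}(\tilde ZF\Pi)$. On this event, $\|F\|\le K/\sqrt N$ and $|\mathcal I_s|\le Km$. Replacing $D$ by $\operatorname{diag}(\bar n_i)$ changes $\mathcal I_s$ by at most $KmN^{-1/4}$. After this replacement, its mean given the traits and shocks is
$$\sum_i\Pi_{ii}\sum_j\tilde P_{ij}(1-P_{ij})/\bar n_j\ge\kappa m/4,$$
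and its conditional variance is at most $Km/N$ by Lemma A.2. By Chebyshev's inequality, we may add $\mathcal I_s\ge cm$ to the event.

Steps II and III are deterministic on this event. The statistics are scale invariant, so we normalize $\sigma_T(\Xi)=\sqrt N$. The matrix $W$ is a contraction in the norm $|D^{1/2}\cdot|$, and all degrees are of order $N$. Hence $\|(\alpha I+\beta W)^j\|\le K(1-\kappa)^j$, and so $|\mathbb Y|_F\le K\sqrt{NT}$.

**Step II: removing the latent structure.** The lagged matrix $(Y_0,\dots,Y_{T-1})$ differs from the cyclic shift of $\mathbb Y$ in one column. The cyclic shift preserves the range of $V$. It acts there as an orthogonal matrix $O$ whose eigenvalues lie within $h$ of $s$.

Put $\mathsf Y=\mathbb YV$ and $\psi_\vartheta(z)=bz/(1-az)$. Then
$$X_\vartheta:=\hat\Xi(\vartheta)V(I-aO)^{-1}=\mathsf Y-W\mathsf Y\psi_\vartheta(O)+R_\vartheta,\qquad\operatorname{rank}R_\vartheta\le1. \tag{A.2}$$
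The column space of $X_\vartheta$ is the range of $\Pi_s(\vartheta)$. The matrix $X=X_\theta=\Xi V(I-\alpha O)^{-1}$ satisfies $\sigma_m(X)\ge\sqrt N/2$ and $|X|_F\le K\sqrt{NT}$.

Let $\Delta=\psi_\theta(O)-\psi_\vartheta(O)$ and $\delta_s=\psi_\theta(s)-\psi_\vartheta(s)$. The identity
$$\psi_\theta(z)-\psi_\vartheta(z)=\frac{z\{(\beta-b)-(\beta a-b\alpha)z\}}{(1-\alpha z)(1-az)}$$
gives
$$d/4\le|\delta_1|+|\delta_{-1}|\le Kd,\qquad\|\Delta-\delta_sI\|\le Khd. \tag{A.3}$$

By (A.2), we have $X_\vartheta=X+W\mathsf Y\Delta+R_\vartheta-R_\theta$ and $\mathsf Y=X+W\mathsf Y\psi_\theta(O)-R_\theta$. Define
$$X^*=X+FX\Delta+F^2\mathsf Y\psi_\theta(O)\Delta.$$
Substituting $W=F+D^{-1}P$ gives
$$X_\vartheta-X^*=R_\vartheta-R_\theta-FR_\theta\Delta+D^{-1}P\mathsf Y\Delta+FD^{-1}P\mathsf Y\psi_\theta(O)\Delta.$$
For any matrix $P_r$ of rank at most $r$, we have $|(P-P_r)\mathsf Y|_*\le|P-P_r|_F|\mathsf Y|_F$. Therefore
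$$\nu(X_\vartheta-X^*)\le3\sqrt T+K\nu(P\mathsf Y/N)\le K(r+1)\sqrt T+K\sqrt{T/N}\,|P-P_r|_F. \tag{A.4}$$

**Step III: the leading term.** Let $Q=X(X^\top X)^{-1/2}$, so that $\Pi=QQ^\top$. Write $X^*(X^\top X)^{-1/2}=Q+U$. By (A.3), $U=\delta_sFQ+U'$, where
$$|U'|_F\le Kd(h+N^{-1/2})\sqrt{T/N}\le Kd\sqrt{hm/N},\qquad|U|_F\le Kd\sqrt{m/N}\le K\sqrt h.$$
For small $h_0$, this implies $\sigma_m(X^*)\ge c\sqrt N$.

Let $\Pi^*$ project onto the columns of $X^*$. Expanding $\{(Q+U)^\top(Q+U)\}^{-1}$ in a Neumann series gives
$$\big|\Pi^*-\Pi-(I-\Pi)UQ^\top-QU^\top(I-\Pi)\big|_*\le K|U|_F^2,$$
because every omitted term contains at least two factors $U$. Consequently $\|\Pi^*\tilde Z\Pi^*\|\le K\sqrt m\le\sqrt T$ for small $h_0$, and the clipping is inactive. Thus
$$\operatorname{tr}\phi(\Pi^*\tilde Z\Pi^*)=\langle\Pi,\tilde Z\rangle+2\delta_s\mathcal I_s+2\operatorname{tr}(Q^\top\tilde ZU')-2\operatorname{tr}(Q^\top\tilde Z\Pi U)+e,$$
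with $|e|\le K\sqrt N|U|_F^2$. Since $|\tilde ZQ|_F\le4\sqrt{Nm}$ and $|Q^\top\tilde Z\Pi|_F\le4m$, each of the last three terms is at most $K\sqrt h\,md$ in absolute value.

Lemma A.1(a) lets us replace $\tilde A$ by $\tilde Z$ in (5). Lemma A.1(b) and (A.4) then let us replace $\Pi_s(\vartheta)$ by $\Pi^*$. We obtain
$$|\Psi_s(\vartheta)-2\delta_s\mathcal I_s|\le K\sqrt h\,md+\mathcal E/2,$$
where
$$\mathcal E=K\Big\{\nu(\tilde P)+(r+1)\sqrt T+\sqrt{T/N}\,|P-P_r|_F+\sum_{s=\pm1}|\langle\Pi_s(\theta),\tilde Z\rangle|\Big\}.$$
Sum over $s$, and use (A.3) and $cm\le\mathcal I_s\le Km$. For small $h_0$, both asserted inequalities follow.

**Step IV: the mean of $\mathcal E$.** Write $g=\sum_k\pm\lambda_k\varphi_k\otimes\varphi_k$ with orthonormal $\varphi_k$. The $k$th term contributes two equal singular values to $\tilde P$, each with mean at most $N\lambda_k/2$. Subadditivity and Jensen's inequality give $E\nu(\tilde P)\le2T\varepsilon(\lambda)$.

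Let $r=\#\{k:N\lambda_k\ge\sqrt T\}$. Let $P_r$ be the first $r$ terms evaluated at $(C_i,C_j)$, including the diagonal. Since $\sum_k\lambda_k^2\varphi_k(u)^2=\int g(u,v)^2dv\le1$ almost everywhere, the Cauchy–Schwarz inequality gives $E(P_r)_{ii}^2\le r$. Hence
$$E|P-P_r|_F\le\sqrt{Nr}+N\sum_{k>r}\lambda_k.$$
Finally, $E|\langle\Pi_s(\theta),\tilde Z\rangle|\le K\sqrt T$ by (A.1). As $T\le N$, these bounds give $E\mathcal E\le KT\varepsilon(\lambda)$. $\square$

**Proposition A.2.** *Let $\kappa\le1/200$, $T\le cN$ and $0\le\beta\le c$ for a small absolute $c$, and let $R$ be admissible.*

*(a) There is a model satisfying Assumptions 3.1–3.3, with $\theta=(0,\beta)$ and $Y_0=0$, whose data law is within $K\sqrt{T/N}$ of $\mathbb N_{R+3\beta M}$. Its graphon has $\lambda_1=1/2$, $\lambda_2\le(\|R\|+K\beta)/(2N)$ and rank at most $1+5\operatorname{rank}R$.*

*(b) For each $z\in\mathbb R^T$ there is a model of the form (3), with the same graphon and parameters and with standard normal errors, which satisfies the assumptions if $|z|^2\le100T$. Its mixture over $z\sim N(0,I_T)$ is within $K(T^{3/2}/N)^{1/2}$ of the law of $(A,\mathbb Y+\mathbf 1z^\top)$, where $(A,\mathbb Y)\sim\mathbb N_{R+3\beta M}$ is independent of $z$.*

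*Proof.* **Step I: a flow that fixes the existing homophily.** Let $\Pi_R$ project onto the range of $R$ in $\mathbb R^T$. Define
$$H_0=\iota L\iota_1^\top+\iota_1L^\top(3\iota_1-\iota)^\top,$$
$$J=-H_0\iota_1\Pi_R(\iota_1-\iota_2)^\top+(\iota_1-\iota_2)\Pi_RL^\top(\iota_3-\iota_2)^\top.$$
Put $H=\beta(H_0+J)$ and $B_u=-\beta(J+J^\top)+u(H+H^\top)$ for $0\le u\le1$. Direct multiplication gives
$$H\iota=\beta\iota L,\qquad HR=0,\qquad B_0\iota_3=0,\qquad B_1=3\beta M. \tag{A.5}$$
Also $\|H\|,\|B_u\|\le K\beta\le1$ and $\operatorname{rank}B_0\le4\operatorname{rank}R$.

Let $Z^\circ=S-\mu(R)$. For fixed $S$, consider the equation $\dot G=Z^\circ GH/N$. Since $HR=0$, the coordinates $G_1\Pi_R$, and hence $Z^\circ$, are constant along solutions. The flow is therefore
$$\Phi_u(G)=\sum_{k\ge0}\frac{u^k}{k!}(Z^\circ/N)^kGH^k.$$
It preserves Lebesgue measure, because its divergence is $\operatorname{tr}(Z^\circ)\operatorname{tr}(H)/N=0$.

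Let $p_u$ be the density of $\mathbb M_{R+B_u}$. The densities $p_u(S,\Phi_{u-1}(\cdot))$ connect the law of $(S,\Phi_1(G))$ under $\mathbb M_{R+B_0}$ to $\mathbb M_{R+3\beta M}$. Differentiating in $u$ and changing variables bounds the distance between these two laws by $\frac12\int_0^1E_u|\mathcal U_u|\,du$. Here $E_u$ is expectation under $p_u$, and
$$\mathcal U_u=\partial_u\log p_u+\langle Z^\circ GH/N,\ \nabla_G\log p_u\rangle.$$

Write $\mu=\mu(R+B_u)$, and let $\zeta$ have zero diagonal and entries
$$\zeta_{ij}=\operatorname{cut}'\{x_i^\top(R+B_u)x_j/N\}\,\frac{S_{ij}}{1+S_{ij}\mu_{ij}}.$$
Then $\partial_u\log p_u=\langle\zeta,GHG^\top\rangle/N$ and $\nabla_G\log p_u=-G+\zeta G(R+B_u)/N$. Using $HR=0$ again, we find
$$\mathcal U_u=N^{-1}\langle\zeta-Z^\circ,GHG^\top\rangle+\operatorname{tr}(\zeta Z^\circ\Lambda),\qquad\Lambda=GHB_uG^\top/N^2. \tag{A.6}$$

**Step II: bounding the score.** Let $\Sigma=(R^2)^{1/2}+I_{3T}$, so that $\operatorname{tr}\Sigma\le N/4$ and $\|\Sigma\|\le2\sqrt N$. Define
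$$\mathcal G=\Big\{\|G\|\le2\sqrt N,\ \max_ix_i^\top\Sigma x_i\le N/2\Big\}.$$
The Gaussian norm bound and Bernstein's inequality give $\mathbb P(\mathcal G^c)\le KNe^{-c\sqrt N}$. The quantities whose expectations we take below are bounded by polynomials in $N$ and $|G|_F$, so $\mathcal G^c$ contributes $O(1/N)$ to each expectation.

On $\mathcal G$ all cutoffs are inactive, $\|\mu(B_u)\|\le5$ and $|\Lambda|_F\le K\sqrt T/N$. Moreover,
$$S_{ij}-\mu_{ij}=(1-\mu_{ij}^2)\zeta_{ij},\qquad Z^\circ=(S-\mu)+\mu(B_u),$$
and so $\zeta_{ij}-Z^\circ_{ij}=\mu_{ij}^2\zeta_{ij}-\mu_{ij}(B_u)$. Given $G$, the $\zeta_{ij}$, $i<j$, are independent, centred and bounded, and $E\{\zeta_{ij}(S_{ij}-\mu_{ij})\mid G\}=1$. By (A.6) and Lemma A.2,
$$\operatorname{Var}(\mathcal U_u\mid G)\le\frac K{N^2}\sum_{i\ne j}\mu_{ij}^4(x_i^\top Hx_j)^2+K\{N+\|\mu(B_u)\|^2\}|\Lambda|_F^2.$$
The second term is at most $KT/N$. For $i\ne j$, we have $E|x_i^\top Bx_j|^k\le K_k|B|_F^k$. Since $|R+B_u|_F^2\le KN\sqrt T$, the first term has mean at most $KT^2/N^2$.

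On $\mathcal G$, the conditional mean of $\mathcal U_u$ is $N^{-2}\sum_{i\ne j}w(x_i,x_j)$, where
$$w(x,y)=x^\top HB_ux-(x^\top Hy)(x^\top B_uy).$$
For independent standard Gaussian $x$ and $y$, we have $E(w\mid x)=0$ and $Ew^2\le KT^2$. The variable $E(w\mid y)=\operatorname{tr}(HB_u)-y^\top H^\top B_uy$ has variance at most $KT$. The variance formula for U-statistics therefore bounds the second moment of the sum by $K(T/N+T^2/N^2)$.

We conclude that $E_u|\mathcal U_u|\le K\sqrt{T/N}$. From now on we work under $\mathbb M_{R+B_0}$ and put $X=G\iota$. By (A.5),
$$\mathbb Y':=\Phi_1(G)\iota=\sum_{k\ge0}(\beta Z^\circ/N)^kXL^k/k!,$$
and we have shown that the law of $(A,\mathbb Y')$ is within $K\sqrt{T/N}$ of $\mathbb N_{R+3\beta M}$.

**Step III: comparison with the autoregression.** Define
$$\bar W=\{\mathbf 1\mathbf 1^\top-I+\mu(R)\}/N,\qquad\Xi=X-\beta\bar WXL,\qquad\mathbb Y=\beta W\mathbb YL+\Xi.$$
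The shock matrix $\Xi$ depends only on $G$, and $2A/N=\bar W+Z^\circ/N$.

Let $\mathcal H$ be the event that $\min_in_i\ge N/4$ and $\|S\|,\|Z^\circ\|\le K\sqrt N$. Since the cutoff is odd, each $n_i$ is binomial with parameters $N-1$ and $1/2$. On $\mathcal G$ we have $\|\mu(R)\|\le4\sqrt T+1$. These facts and (A.1) give $\mathbb P(\mathcal H^c)\le K/N$. All bounds in this step are on $\mathcal H$, where $\|W\|\le4$.

Put $X_1=\beta Z^\circ XL/N$ and $X_2=\mathbb Y-X-X_1$. Then $|\mathbb Y'-X-X_1|_F\le K|X|_F/N$ and
$$X_2=\beta WX_2L+\beta WX_1L+\beta(W-2A/N)XL.$$
For small $\beta$, it follows that
$$|\mathbb Y-\mathbb Y'|_F\le K\big\{|X|_F/N+|WX_1|_F+|(W-2A/N)X|_F\big\}. \tag{A.7}$$

We claim that each term has second moment at most $KT/N$. This is clear for the first. For the second, $2A=\mathbf 1\mathbf 1^\top-I+S$ gives
$$|WX_1|_F\le KN^{-3/2}|\mathbf 1^\top Z^\circ X|+K|X|_F/N,$$
and $E(|\mathbf 1^\top Z^\circ X|^2\mid G)\le KN|X|_F^2$ on $\mathcal G$.

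Row $i$ of the third matrix has norm at most $4N^{-2}|N-2n_i|\,|(AX)_i|$, and $E|N-2n_i|^4\le KN^2$. Given $x_i$, the vector $(AX)_i=\sum_{j\ne i}A_{ij}\iota^\top x_j$ is a sum of i.i.d. terms. The norm of each term has fourth moment at most $KT^2$. By the Cauchy–Schwarz inequality in each direction, the mean of each term has norm at most $K|(R+B_0)x_i|/N$. Hence $E|(AX)_i|^4\le KN^2T^2$. Applying the Cauchy–Schwarz inequality and summing over $i$ proves the claim.

By (A.5), $G_3$ is independent of $(S,G_1,G_2)$, and the latter variables determine $\mathcal H$. Given them, $\mathbb Y$ and $\mathbb Y'$ are affine functions of $G_3$. For small $\beta$, their linear parts are within $1/2$ of the identity in operator norm.

For two such affine maps, the Gaussian Kullback–Leibler formula bounds the divergence by a constant times the sum of the squared distance between the intercepts and the squared Frobenius distance between the linear parts. That sum is $E(|\mathbb Y-\mathbb Y'|_F^2\mid S,G_1,G_2)$. By Pinsker's inequality and (A.7), the laws of $(A,\mathbb Y)$ and $(A,\mathbb Y')$ are within $K\sqrt{T/N}$.

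**Step IV: membership in the model.** Represent the first two blocks of $x_i$ as a measurable function of a uniform variable $C_i$. Let $\chi(x)$ be the indicator of $x^\top\Sigma x\le N/2$, evaluated with the third block of $x$ set to zero. Generate the links from
$$g(x,y)=\frac12+\frac{\chi(x)\chi(y)\,x^\top(R+B_0)y}{2N}\in[1/4,3/4].$$
On $\mathcal G$ these are the link probabilities used above, so the data law changes by at most $\mathbb P(\mathcal G^c)$.

We have $E\{\chi(x)x\}=0$ and $E\{\chi(x)xx^\top\}\preceq I$. Hence $\lambda_1=1/2$ and $\lambda_{k+1}\le\sigma_k(R+B_0)/(2N)$, which gives the claims on the spectrum.

With probability at least $1-Ke^{-cN}$, all singular values of $X$ lie in $[1.5\sqrt N,2\sqrt N]$. Since $\|\bar W\|\le2$, those of $\Xi$ then lie in $[\sqrt N,3\sqrt N]$. Assumptions 3.1–3.3 follow, which proves (a).

**Step V: the submodel (3).** Let $\Xi^\circ=X-\beta(\mathbf 1\mathbf 1^\top X+G_1R)L/N$. Then
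$$\Xi^\circ-\Xi=\beta\{\mu(R)X-G_1R-X\}L/N.$$
On $\mathcal G$, row $i$ of $\mu(R)X$ equals $N^{-1}\sum_{j\ne i}(x_i^\top Rx_j)x_j^\top\iota$. Given $x_i$, this is a sum of independent terms with total mean $(1-1/N)(G_1R)_i$. Computing its variance gives
$$E|\Xi^\circ-\Xi|_F^2\le K(T|R|_F^2+NT)/N^2\le KT^{3/2}/N.$$
Step III thus applies to $\Xi^\circ$, with the bound $K(T^{3/2}/N)^{1/2}$.

Now take the shocks
$$\Xi_z=\big\{G_1+G_2-\beta G_1RL/N+\mathbf 1z^\top(I-\beta L)\big\}+G_3.$$
They have the form (3), with errors $G_3$. We can write
$$\Xi_z=\Xi^\circ+\mathbf 1(z+z_0)^\top(I-\beta L),\qquad z_0^\top=\beta N^{-1}\mathbf 1^\top XL(I-\beta L)^{-1}.$$
On $\mathcal H$ we have $W\mathbf 1=\mathbf 1$, so the last term of $\Xi_z$ adds $\mathbf 1(z+z_0)^\top$ to the response. For standard Gaussian $z$, omitting $z_0$ changes the law by at most $E|z_0|\le K\sqrt{T/N}$.

Finally, let $|z|^2\le100T$. With probability at least $1-Ke^{-cN}$, we have $|\Xi_z|_F\le14\sqrt{NT}$, and projecting out $\mathbf 1$ shows that $\sigma_T(\Xi_z)\ge\sqrt N$. This proves (b). $\square$

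**Proposition A.3.** *Let $p\ge1$ and $q\ge2$ be integers with $pq\le T$. Let $0\le\rho\le c\sqrt T/q$ and $\beta=\rho p/(24qT)$. There are random symmetric $T\times T$ matrices $R,R'$ such that the laws of*
$$R+3\beta M+\Gamma/16\qquad\text{and}\qquad R'+\Gamma/16$$
*are within $p2^{-q}$. Each matrix has rank at most $2pq$ and nuclear norm at most $2\rho pq$, and has operator norm at most $K\rho$ with probability at least $0.99$.*

*Proof.* **Step I: matching power sums.** Put $\delta=1/(8q)$. We construct $a,a'\in[-1,1]^q$ with
$$\sum_j(a_j'-a_j)=\delta,\qquad\sum_j(a_j')^k=\sum_ja_j^k\quad(2\le k\le q). \tag{A.8}$$
Let $a$ consist of the roots of the Chebyshev polynomial $\mathsf T$ of degree $q$.

Consider the operator $\mathsf Df(x)=\{f(x)-f(0)\}/x$ on polynomials of degree at most $q$, with the supremum norm on $[-1,1]$. Its norm is at most $4q$. For $|x|\ge1/2$ this is immediate, and for $|x|\le1/2$ it follows from Bernstein's inequality $|f'(x)|\le q\|f\|_\infty/\sqrt{1-x^2}$.

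The polynomial $\mathsf P=e^{-\delta\mathsf D}\mathsf T$ therefore satisfies $\|\mathsf P-\mathsf T\|_\infty\le e^{1/2}-1<1$. It alternates in sign at the $q+1$ extrema of $\mathsf T$, so it has $q$ roots $a_j'$ in $(-1,1)$.

Since $\mathsf P$ is the polynomial part of $e^{-\delta/x}\mathsf T(x)$, we have $\mathsf P(x)/\mathsf T(x)=e^{-\delta/x}+O(x^{-q-1})$ as $x\to\infty$. Taking logarithms and comparing coefficients gives (A.8).

**Step II: one block.** For $v$ uniform on $\{\pm1\}^T$, let $\Omega=Lvv^\top+vv^\top L^\top$. Then $E\Omega=M$, $\operatorname{rank}\Omega\le2$ and $|\Omega|_*\le2T$. For an independent copy,
$$\langle\Omega,\Omega'\rangle=2(v^\top L^\top Lv')(v^\top v')+2(v^\top L^\top v')(v^\top Lv').$$
By Khintchine's inequality, each factor has $L^{2k}$ norm at most $\sqrt{2kT}$. With Jensen's inequality, it follows that $\langle\Omega-M,\Omega'-M\rangle$ has $L^k$ norm at most $32kT$.

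Take independent copies $\Omega_j$ and let $B=(\rho/T)\sum_{j\le q}a_j(\Omega_j-M)$. Define $B'$ in the same way from $a'$. Both are centred. Their $k$th cumulant tensors are the same tensor multiplied by the $k$th power sums of $a$ and $a'$. By (A.8), their moments agree up to order $q$. For an independent copy $\bar B$ of $B$,
$$|EB^{\otimes k}|^2=E\langle B,\bar B\rangle^k\le(32k\rho^2q^2/T)^k,$$
and the same bound holds for $B'$.

Consider the likelihood ratios of $B+\Gamma/16$ and $B'+\Gamma/16$ with respect to $\Gamma/16$. Their squared $L^2$ distance is
$$\sum_{k\ge0}\frac{256^k}{k!}\big|EB^{\otimes k}-EB'^{\otimes k}\big|^2\le4\sum_{k>q}(K\rho^2q^2/T)^k\le4\sum_{k>q}4^{-k}.$$
The two laws are therefore within $2^{-q}$.

**Step III: adding blocks.** Let $R$ be a sum of $p$ independent copies of $(\rho/T)\sum_ja_j\Omega_j$, and define $R'$ from $a'$. Adding an independent matrix cannot increase total variation. Replacing one centred block at a time shows that $R-ER+\Gamma/16$ and $R'-ER'+\Gamma/16$ are within $p2^{-q}$. Since $ER'-ER=(\rho p\delta/T)M=3\beta M$, the first claim follows.

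The bounds on rank and nuclear norm are immediate. Let $\mathsf V$ be the $T\times pq$ matrix of the sign vectors. Then $\|R\|\le2\rho\|\mathsf V\|^2/T$. As $pq\le T$, we have $\|\mathsf V\|\le K\sqrt T$ with probability at least $0.99$ (Vershynin, 2018, Theorem 4.4.5). The same argument applies to $R'$. $\square$

**Lemma A.3.** *Let $T\le cN$. There is a Markov kernel that maps the law of $R+\Gamma/16$ to within $KN^{-1/4}$ of $\mathbb N_R$, simultaneously for all symmetric $R$ with $|R|_F^2\le N\sqrt T$.*

*Proof.* Draw $G$. Except with probability $Ke^{-cN}$, we have $\|G_1\|\le2\sqrt N$. The linear map $B\mapsto\big(4(G_1BG_1^\top)_{ij}/N\big)_{i<j}$ then has norm at most $16$.

Apply this map to $R+\Gamma/16$, and add independent Gaussian noise to make the covariance the identity. The result consists of conditionally independent variables $z_{ij}\sim N(4y_{ij},1)$, where $y_{ij}=x_i^\top Rx_j/N$. Draw independent signs $S_{ij}$ with means
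$$(8e^{1/2}\sin z_{ij}-e^2\sin2z_{ij})/24\in[-1,1],$$
and output $(A,G\iota)$.

Given $G$, the signs are independent with means
$$(8\sin4y_{ij}-\sin8y_{ij})/24=\operatorname{cut}(y_{ij})+O(|y_{ij}|^5).$$
These means and the target means $\operatorname{cut}(y_{ij})$ all lie in $[-3/4,3/4]$. The squared Hellinger distance to $\mathbb N_R$ is therefore at most
$$K\sum_{i<j}E|y_{ij}|^{10}+Ke^{-cN}\le KN^2(\sqrt T/N)^5+Ke^{-cN}\le KN^{-1/2}.$$
Taking square roots proves the lemma. $\square$
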